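\documentclass[10pt, journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\T}{\mathcal{T}_N}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}_v}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\begin{document}
\title{A Short Proof of Consistency of Maximum Likelihood Plant Estimates for Networks of ARMAX Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hansson, da Mata and Andersen that maximum likelihood estimates of the plant parameters in a partially measured network of autoregressive moving-average models with exogenous inputs are strongly consistent. As in their theorem, the model set is compact and stable, the measured noise has a nonsingular spectrum, the true network is identifiable with coprime modules, and the excitation is stationary, ergodic, independent of the disturbances and of positive definite spectrum. The proof writes the likelihood in terms of one block Toeplitz matrix and uses no theory of Riccati equations. It allows independent and identically distributed disturbances with finite variance and any initial state. For minimum-phase noise polynomials, a corollary covers the time-invariant predictor started at zero and the criterion with zero initial covariance.
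\end{abstract}

\subsubsection*{Keywords}
System identification, Dynamic networks, Maximum likelihood estimation, Consistency, Toeplitz matrices.

\section{Introduction}
\IEEEPARstart{I}{dentification} of a network of linear systems often has to be carried out from measurements of only a few of its signals. Two questions then arise. The first is whether the map from the excitation to the measurements determines the modules, e.g.\ \cite{HGB}. The second is whether a given estimator recovers them from a long data record.

Hansson, da Mata and Andersen \cite{HMA} answer the second question for maximum likelihood (ML) estimation in a known interconnection of scalar autoregressive moving-average models with exogenous inputs (ARMAX). Their main theorem \cite[Section~VII]{HMA} states that the plant estimates converge with probability one. It is proved by comparing the time-varying Kalman filter with the stationary one, uniformly in the parameter. This calls for existence and differentiability of the stabilizing Riccati solution, uniform geometric convergence of the Riccati recursion, bounds on products of time-varying matrices, and a uniform law of large numbers. The convergence analysis takes eight lemmas and a corollary.

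The present paper avoids that comparison. The criterion is a Gaussian likelihood with a block Toeplitz covariance matrix, whose eigenvalues are bounded above and away from zero. We filter the residual with the inverse of the noise spectrum. This inverts the covariance matrix up to an error at the two ends of the record, and it turns the quadratic part of the likelihood into an ordinary time average. The log-determinant is not random, and the inequality $\ln\mu\leq\mu-1$ disposes of it for each sample size, so its limit is never needed.

The paper contains:
\begin{enumerate}
\item a self-contained proof of the consistency theorem under Assumptions A1--A5 of \cite{HMA}, restated below, without Gaussianity and without the minimum-phase condition;
\item under the minimum-phase condition, an extension to every initial covariance between zero and the stationary one.
\end{enumerate}
The two relaxations in Item~1 are indicated in a remark and a footnote of \cite{HMA}. Item~2 includes the criterion that \cite{HMA} adopts as an approximation for numerical work. Related proofs, and the ideas borrowed from them, are discussed in Section~\ref{sec:consistency}.

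We first describe the model and the criterion, then prove consistency, and finally treat other initial covariances. Two elementary estimates are proved in the appendix.

\subsection{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, and $\preceq$ is the semidefinite order. For a signal $s$, the column vector $\ul s=(s_1,\ldots,s_N)$ holds $N$ samples. Dependence on $N$ is mostly suppressed. For vectors with $N$ blocks we let $\|\eta\|_N=\|\eta\|/\sqrt N$, and $\eta\simeq\zeta$ means that $\|\eta-\zeta\|_N\to0$ with probability one (w.p.~1) as $N\to\infty$.

A \emph{filter} is a real rational matrix $\bPsi(z)$ with no poles on the unit circle. On that circle it has a Laurent expansion
\begin{equation}\label{eq:laurent}
\bPsi(z)=\sum_{j\in\mathbb Z}\Psi_jz^{-j},\qquad \|\Psi_j\|\leq\gamma\rho^{|j|},
\end{equation}
for some $\gamma>0$ and $0<\rho<1$. It need not be causal. It acts on a stationary process with finite second moments by $(\bPsi s)_k=\sum_l\Psi_{k-l}s_l$. The sum converges absolutely w.p.~1, and a product of filters acts as their composition. Let $\|\bPsi\|_\infty=\max_{|z|=1}\|\bPsi(z)\|$, and let $\T(\bPsi)$ be the matrix with blocks $\Psi_{k-l}$, $1\leq k,l\leq N$. With $\boldsymbol\eta(z)=\sum_{k=1}^N\eta_kz^{-k}$, and likewise for $\zeta$, Parseval's formula reads
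$$
\zeta^T\T(\bPsi)\eta=\frac1{2\pi}\int_{-\pi}^{\pi}\boldsymbol\zeta(e^{i\omega})^*\bPsi(e^{i\omega})\boldsymbol\eta(e^{i\omega})\,d\omega .
$$
It gives the familiar bound
\begin{equation}\label{eq:toeplitz}
\|\T(\bPsi)\|\leq\|\bPsi\|_\infty ,
\end{equation}
and it shows that $\alpha I\preceq\bPsi(z)\preceq\beta I$ on the unit circle implies $\alpha I\preceq\T(\bPsi)\preceq\beta I$.

\section{Model of Network}
The setting is that of \cite{HMA}. For $1\leq i\leq M$, module $i$ obeys
$$
y_k^i+\sum_{j=1}^{n^i}a_j^iy_{k-j}^i=\sum_{j=1}^{n^i}b_j^iu_{k-j}^i+e_k^i+\sum_{j=1}^{n^i}c_j^ie_{k-j}^i .
$$
The vectors $e_k=(e_k^1,\ldots,e_k^M)$ are independent and identically distributed (i.i.d.) with mean zero and covariance $\Sigma_e=\diag(\lambda^1,\ldots,\lambda^M)$. They may be Gaussian but need not be. The interconnection and the $p$ measured signals are
$$
u_k=\Upsilon y_k+\Omega r_k,\qquad x_k=T_o\begin{bmatrix}y_k\\u_k\end{bmatrix},
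$$
where the matrices $\Upsilon$, $\Omega$, $T_o$ and the excitation $r$ are known. The parameter $\theta=(a,b,c,\lambda)$ collects all coefficients and variances, and $\theta_0$ is its true value. Let
$$
\mathbf A^i(z)=z^{n^i}+\sum_{j=1}^{n^i}a_j^iz^{n^i-j},\qquad \mathbf B^i(z)=\sum_{j=1}^{n^i}b_j^iz^{n^i-j},
$$
and let $\mathbf C^i$ be formed from $c^i$ as $\mathbf A^i$ is from $a^i$. The plant $\mathbf G$ is the diagonal matrix with entries $\mathbf B^i/\mathbf A^i$. The first assumption is needed only at the true parameter.
\begin{enumerate}
\item[A1.] At $\theta_0$, the polynomials $\mathbf A^i$ and $\mathbf B^i$ have no common zero, for each $i$.
\end{enumerate}

Let $U$ be the upper shift matrix and $\hat e_1$ the first basis vector, both of size $n^i$. Let $F$, $B$, $C$ and $H$ be block diagonal with blocks $U-a^i\hat e_1^T$, $b^i$, $c^i-a^i$ and $\hat e_1^T$, respectively. The network then has the realization
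\begin{equation}\label{eq:ss}
\begin{aligned}
\xi_{k+1}&=F_c\xi_k+G_rr_k+G_ee_k\\
x_k&=H_o\xi_k+J_{ro}r_k+J_{eo}e_k
\end{aligned}
\end{equation}
of order $n=\sum_in^i$, where $F_c=F+B\Upsilon H$, $G_r=B\Omega$, $G_e=C+B\Upsilon$ and
$$
J_{eo}=T_o\begin{bmatrix}I\\\Upsilon\end{bmatrix},\quad J_{ro}=T_o\begin{bmatrix}0\\\Omega\end{bmatrix},\quad H_o=J_{eo}H .
$$
We estimate $\theta$ over a compact set $\Theta\ni\theta_0$ on which $\Sigma_e\succ0$ and $F_c$ has spectral radius less than one. The transfer matrices from $r$ and $e$ to $x$ are
\begin{align*}
\mathbf G_c(z)&=H_o(zI-F_c)^{-1}G_r+J_{ro},\\
\mathbf H_c(z)&=J_{eo}\mathbf S(z),\qquad \mathbf S(z)=I+H(zI-F_c)^{-1}G_e ,
\end{align*}
and the spectrum of the measured noise is
$$
\bPhi(z)=\mathbf H_c(z)\Sigma_e\mathbf H_c(z^{-1})^T .
$$
All of these are filters, and they are continuous in $(z,\theta)$ on the compact set $\{|z|=1\}\times\Theta$.

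\begin{lemma}\label{lem:spectrum}
Suppose that
\begin{enumerate}
\item[A2.] the rows of $J_{eo}$ are linearly independent,
\item[A3.] no $\mathbf C^i$ has a zero on the unit circle, for any $\theta\in\Theta$.
\end{enumerate}
Then there are $0<\alpha\leq\beta<\infty$ with $\alpha I\preceq\bPhi(z;\theta)\preceq\beta I$ for $|z|=1$ and $\theta\in\Theta$. In particular, $\bPhi^{-1}$ is a filter.
\end{lemma}
\begin{IEEEproof}
The matrix $F_c-G_eH=F-CH$ is block diagonal with the companion blocks $U-c^i\hat e_1^T$. Hence
$$
\det\mathbf S(z)=\frac{\det(zI-F_c+G_eH)}{\det(zI-F_c)}=\frac{\prod_i\mathbf C^i(z)}{\det(zI-F_c)} .
$$
By A2 and A3, $\mathbf H_c(z)$ has full row rank for $|z|=1$, so $\bPhi(z)\succ0$ there. Continuity and compactness give $\alpha$ and $\beta$.
\end{IEEEproof}

\section{Excitation and Identifiability}
The remaining assumptions are as follows.
\begin{enumerate}
\item[A4.] The process $r$ is stationary, ergodic and independent of $e$. It has finite second moments and a spectrum with $\Phi_r(\omega)\succ0$ for all $\omega$.
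\item[A5.] If $\theta\in\Theta$ and $\mathbf G_c(\theta)=\mathbf G_c(\theta_0)$, then $\mathbf G(\theta)=\mathbf G(\theta_0)$.
\end{enumerate}
Being stationary, $r$ and $e$ may be taken to be defined for all integer times. We measure the error in a candidate plant by
$$
d(\theta)=\bigl(\mathbf G_c(\theta_0)-\mathbf G_c(\theta)\bigr)r,\qquad D(\theta)=\E{\|d_1(\theta)\|^2}.
$$

\begin{lemma}\label{lem:ident}
Under A1, A4 and A5, the function $D$ is continuous on $\Theta$, and $D(\theta)=0$ implies $(a,b)=(a_0,b_0)$.
\end{lemma}
\begin{IEEEproof}
With $\boldsymbol\Delta=\mathbf G_c(\theta_0)-\mathbf G_c(\theta)$ we have\footnote{If the spectral measure of $r$ also has a singular part, for instance because of a nonzero mean, then $D$ gains a nonnegative continuous term, and the proof is unchanged.}
$$
D(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Tr\bigl(\boldsymbol\Delta(e^{i\omega})\Phi_r(\omega)\boldsymbol\Delta(e^{i\omega})^*\bigr)\,d\omega ,
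$$
which is continuous in $\theta$. If it vanishes, then the rational matrix $\boldsymbol\Delta$ is zero by A4, and A5 gives $\mathbf B^i\mathbf A_0^i=\mathbf B_0^i\mathbf A^i$. By A1, $\mathbf A_0^i$ divides $\mathbf A^i$. Both are monic of degree $n^i$, so they are equal, and then $\mathbf B^i=\mathbf B_0^i$.
\end{IEEEproof}

\section{Maximum Likelihood Estimation}\label{sec:ml}
The estimate of \cite{HMA} minimizes
\begin{equation}\label{eq:criterion}
V_N(\theta)=\frac1N\sum_{k=1}^N\left(\check\epsilon_k^T\Sigma_{\epsilon,k}^{-1}\check\epsilon_k+\ln\det\Sigma_{\epsilon,k}\right)
\end{equation}
over $\Theta$. The terms come from the Kalman filter
\begin{equation}\label{eq:kalman}
\begin{aligned}
\check\epsilon_k&=x_k-H_o\check\xi_k-J_{ro}r_k\\
\check\xi_{k+1}&=F_c\check\xi_k+G_rr_k+K_k\check\epsilon_k\\
\Sigma_{\epsilon,k}&=H_o\Sigma_kH_o^T+J_{eo}\Sigma_eJ_{eo}^T\\
K_k&=(F_c\Sigma_kH_o^T+G_e\Sigma_eJ_{eo}^T)\Sigma_{\epsilon,k}^{-1}\\
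\Sigma_{k+1}&=F_c\Sigma_kF_c^T+G_e\Sigma_eG_e^T-K_k\Sigma_{\epsilon,k}K_k^T ,
\end{aligned}
\end{equation}
started at $\check\xi_1=0$ and $\Sigma_1=P$, where $P=F_cPF_c^T+G_e\Sigma_eG_e^T$. The inverses exist by A2.

This criterion is by construction a factorized Gaussian density \cite{Schweppe}, and we simply undo the factorization. Fix $\theta$ and $r$, and consider \eqref{eq:ss} with Gaussian $e$ and an independent initial state $\xi_1\sim\mathcal N(0,P)$. Given the earlier measurements, $x_k$ is then Gaussian with mean $x_k-\check\epsilon_k$ and covariance $\Sigma_{\epsilon,k}$. Hence $\ul x$ has the density $(2\pi)^{-Np/2}\exp(-NV_N/2)$. On the other hand, $\ul x$ is Gaussian with mean $\T(\mathbf G_c)\ul r$. Its covariance is $\T(\bPhi)$, because $P$ is the stationary covariance of the state driven by $e$ alone. Equating the two densities gives
\begin{equation}\label{eq:batch}
V_N(\theta)=\frac1N\left(q^T\Gamma^{-1}q+\ln\det\Gamma\right),
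\end{equation}
where
$$
q=\ul x-\T(\mathbf G_c(\theta))\ul r,\qquad \Gamma=\T(\bPhi(\theta)).
$$
This is an identity between functions of $(\ul x,\ul r)$, so it holds whatever the distribution of the data. By Lemma~\ref{lem:spectrum},
\begin{equation}\label{eq:bounds}
\alpha I\preceq\Gamma\preceq\beta I\qquad\text{for all $N$ and all $\theta\in\Theta$.}
\end{equation}

\section{Consistency}\label{sec:consistency}
Earlier consistency proofs for Gaussian likelihoods mostly take one of two routes. The first compares the finite-past predictor with the stationary one. It is the route of Rissanen and Caines \cite{RC}, on which \cite{HMA} builds, and recently of \cite{Norlyk}, where the comparison rests on a uniform Baxter inequality. The second uses spectral approximations to find the limit of the criterion, including that of the log-determinant. It goes back to Hannan \cite{Hannan} and was extended to vector and ARMAX models in \cite{DH,HDD}, with parameter sets that are in some respects more general than ours.

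Our outline is closest to the one described by Bachoc \cite[Section~3.1]{Bachoc}, who bounds the eigenvalues of the covariance matrix and compares the criterion with its mean at finite $N$. There the data are Gaussian with mean zero, and a variance bound gives convergence in probability. We obtain almost sure convergence from second moments through identity \eqref{eq:key} below. It combines Whittle's use of the inverse spectrum \cite{Whittle} with the usual stability argument for finite sections of Toeplitz operators \cite{BS}. The final compactness step is of the kind introduced by Wald \cite{Wald}.

Two textbook facts from ergodic theory are used. First, a stationary ergodic process and an independent i.i.d.\ process are jointly stationary and ergodic, since the product of an ergodic system and a weakly mixing one is ergodic \cite[Theorem~2.36]{EW}. Processes obtained by filtering $(r,e)$ are therefore jointly stationary and ergodic. Second, by Birkhoff's theorem \cite[Theorem~6.2.1]{Durrett}, the time average of an integrable stationary ergodic sequence converges to its mean w.p.~1.

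The data are generated by \eqref{eq:ss} at $\theta_0$ for $k\geq1$, from an arbitrary random initial state $\xi_1$. This covers stationary data, a network initially at rest, and an excitation switched on at $k=1$. If $\tilde\xi$ is the difference between $\xi_1$ and the stationary state at time one, then
\begin{equation}\label{eq:data}
x_k=(\mathbf G_c(\theta_0)r)_k+v_k+H_oF_c(\theta_0)^{k-1}\tilde\xi ,
\end{equation}
where $v=\mathbf H_c(\theta_0)e$. The last term decays geometrically.

\begin{lemma}\label{lem:gap}
Under A2--A4, for each fixed $\theta\in\Theta$,
$$
\liminf_{N\to\infty}\bigl(V_N(\theta)-V_N(\theta_0)\bigr)\geq D(\theta)/\beta\quad\text{w.p.~1.}
$$
\end{lemma}
\begin{IEEEproof}
Introduce the stationary processes
$$
w=v+d(\theta),\qquad s=\bPhi(\theta)^{-1}w .
$$
Lemma~\ref{lem:truncation} in the appendix says that filtering a stationary process and multiplying its samples by the Toeplitz matrix of the filter differ by a negligible error. Apply it to $\mathbf G_c(\theta)r$, using \eqref{eq:data}, and to $w=\bPhi(\theta)s$. This gives
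\begin{equation}\label{eq:approx}
q\simeq\ul w,\qquad \ul w=\Gamma\ul s+\eta ,
\end{equation}
where $\|\eta\|_N\to0$ w.p.~1 and in mean square. Therefore
\begin{equation}\label{eq:key}
Q_N:=\frac1N\ul w^T\Gamma^{-1}\ul w=\frac1N\sum_{k=1}^Nw_k^Ts_k+\frac1N\ul w^T\Gamma^{-1}\eta .
\end{equation}
By \eqref{eq:bounds}, the last term is at most $\|\ul w\|_N\|\eta\|_N/\alpha$ in absolute value. Now $\|\ul w\|_N^2$ has constant mean, and it converges w.p.~1 by Birkhoff's theorem. The last term thus tends to zero w.p.~1 and, by the Cauchy--Schwarz inequality, in mean. The first term has mean $\E{w_1^Ts_1}$ and converges to this value w.p.~1. Hence $Q_N-\E{Q_N}\to0$ w.p.~1.

Replacing $\ul w$ by $q$ changes $Q_N$ by at most $\|q-\ul w\|_N\|q+\ul w\|_N/\alpha$, which also tends to zero. By \eqref{eq:batch} we conclude that $V_N(\theta)-\bar V_N(\theta)\to0$ w.p.~1, where
$$
\bar V_N(\theta)=\E{Q_N}+\frac1N\ln\det\Gamma .
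$$
The same holds at $\theta_0$, where $d=0$.

It remains to compare these two nonrandom quantities. The vector $\ul v$ has mean zero and covariance $\Gamma_0=\T(\bPhi(\theta_0))$, and it is independent of $\ul d$. Thus
$$
N\E{Q_N}=\E{\ul d^T\Gamma^{-1}\ul d}+\Tr(\Gamma^{-1}\Gamma_0).
$$
If $\mu_1,\ldots,\mu_{Np}>0$ are the eigenvalues of $\Gamma^{-1}\Gamma_0$, then
$$
N\bigl(\bar V_N(\theta)-\bar V_N(\theta_0)\bigr)=\E{\ul d^T\Gamma^{-1}\ul d}+\sum_{j=1}^{Np}(\mu_j-1-\ln\mu_j).
$$
The sum is nonnegative, and the expectation is at least $ND(\theta)/\beta$ by \eqref{eq:bounds}.
\end{IEEEproof}

To pass from a fixed parameter to the estimate, let
$$
\delta(\theta,\theta')=\|\mathbf G_c(\theta)-\mathbf G_c(\theta')\|_\infty+\|\bPhi(\theta)-\bPhi(\theta')\|_\infty .
$$
This function is continuous on $\Theta\times\Theta$ and vanishes for $\theta=\theta'$. Lemma~\ref{lem:continuity} in the appendix deduces from \eqref{eq:toeplitz} and \eqref{eq:bounds} that w.p.~1 there is a finite $\kappa$ such that
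\begin{equation}\label{eq:lipschitz}
|V_N(\theta)-V_N(\theta')|\leq\kappa\,\delta(\theta,\theta')
\end{equation}
for all $N$ and all $\theta,\theta'\in\Theta$. In particular, $V_N$ attains its minimum. We arrive at the main result.

\begin{theorem}\label{thm:main}
Under A1--A5, any minimizers $\hat\theta_N$ of \eqref{eq:criterion} over $\Theta$ satisfy
$$
(\hat a_N,\hat b_N)\to(a_0,b_0),\quad N\to\infty,\quad\text{w.p.~1.}
$$
More generally, w.p.~1 this convergence holds for every sequence $\hat\theta_N\in\Theta$ with
\begin{equation}\label{eq:near}
\limsup_{N\to\infty}\bigl(V_N(\hat\theta_N)-V_N(\theta_0)\bigr)\leq0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose a countable dense subset $\Theta'$ of $\Theta$. Outside one null set, \eqref{eq:lipschitz} holds and so does the conclusion of Lemma~\ref{lem:gap} for all $\theta\in\Theta'$. Fix such an outcome, and let $\theta_*$ be the limit of a subsequence of $\hat\theta_N$. For $\theta\in\Theta'$,
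$$
V_N(\theta)-V_N(\theta_0)\leq\kappa\,\delta(\theta,\hat\theta_N)+V_N(\hat\theta_N)-V_N(\theta_0).
$$
Along the subsequence, Lemma~\ref{lem:gap} and \eqref{eq:near} give $D(\theta)\leq\beta\kappa\,\delta(\theta,\theta_*)$. Letting $\theta\to\theta_*$ within $\Theta'$, we get $D(\theta_*)=0$ and hence $(a_*,b_*)=(a_0,b_0)$ by Lemma~\ref{lem:ident}. This is true of every limit point, and $\Theta$ is compact, so the claim follows.
\end{IEEEproof}

\begin{remark}
The theorem in \cite[Section~VII]{HMA} is the special case in which $e$ is Gaussian, $\hat\theta_N$ is a minimizer, and all zeros of the $\mathbf C^i$ lie strictly inside the unit circle throughout $\Theta$.
\end{remark}

\section{Discussion}
Nothing in this section is needed for Theorem~\ref{thm:main}. We show that the theorem also settles two other criteria of \cite{HMA}, both obtained by changing $\Sigma_1$ in \eqref{eq:kalman} while keeping $\check\xi_1=0$.

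The first has $\Sigma_1=0$ and is the one optimized numerically in \cite[Sections~IX and~X]{HMA}. The second uses the time-invariant predictor started at zero. There $\Sigma_1$ is a fixed point $\Sigma$ of the covariance recursion whose gain $K$ makes $F_K=F_c-KH_o$ stable. The fixed point equation can be written in either of the forms
\begin{align*}
\Sigma&=F_K\Sigma F_K^T+(G_e-KJ_{eo})\Sigma_e(G_e-KJ_{eo})^T,\\
P-\Sigma&=F_c(P-\Sigma)F_c^T+K\Sigma_\epsilon K^T ,
\end{align*}
where $\Sigma_\epsilon=H_o\Sigma H_o^T+J_{eo}\Sigma_eJ_{eo}^T$. As observed in \cite{HMA}, stability then gives first $\Sigma\succeq0$ and next $\Sigma\preceq P$. Both criteria therefore fall under the following result.

\begin{corollary}\label{cor:initial}
Assume A1--A5, and let all zeros of the $\mathbf C^i$ lie strictly inside the unit circle for every $\theta\in\Theta$. Let $\tilde V_N$ be the criterion \eqref{eq:criterion} computed with an initial covariance such that $0\preceq\Sigma_1(\theta)\preceq P(\theta)$. Then w.p.~1 every sequence $\hat\theta_N\in\Theta$ with $\tilde V_N(\hat\theta_N)\leq\tilde V_N(\theta_0)$, in particular every sequence of minimizers, satisfies $(\hat a_N,\hat b_N)\to(a_0,b_0)$.
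\end{corollary}
\begin{IEEEproof}
Let $X=\T(\mathbf H_c\Sigma_e^{1/2})$, and let $\mathcal O$ have the block rows $H_oF_c^{k-1}$, $1\leq k\leq N$. The argument of Section~\ref{sec:ml} shows that $\tilde V_N$ is given by \eqref{eq:batch} with $\Gamma=XX^T+\mathcal OP\mathcal O^T$ replaced by $\tilde\Gamma=XX^T+\mathcal O\Sigma_1\mathcal O^T$.

By the condition on the zeros, $\mathbf S^{-1}=I-H(zI-F+CH)^{-1}G_e$ is a causal filter. So is
$$
\mathbf R=\Sigma_e^{-1/2}\mathbf S^{-1}J_{eo}^T(J_{eo}J_{eo}^T)^{-1},
$$
which is a right inverse of $\mathbf H_c\Sigma_e^{1/2}$. Since $\T$ is multiplicative on causal filters, $X\T(\mathbf R)=I$. By \eqref{eq:toeplitz}, $XX^T\succeq\tilde\alpha I$ with $\tilde\alpha=(\max_\Theta\|\mathbf R\|_\infty)^{-2}>0$. Hence
$$
\tilde\alpha I\preceq\tilde\Gamma\preceq\Gamma\preceq\beta I .
$$
The eigenvalues of $\tilde\Gamma^{-1}\Gamma$ thus lie in $[1,\beta/\tilde\alpha]$. At most $n$ of them differ from one, because $\Gamma-\tilde\Gamma$ has rank at most $n$. The two log-determinants therefore differ by at most $n\ln(\beta/\tilde\alpha)$. Together with $\Gamma^{-1}\preceq\tilde\Gamma^{-1}$ this gives
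\begin{equation}\label{eq:onesided}
V_N(\theta)\leq\tilde V_N(\theta)+\frac nN\ln(\beta/\tilde\alpha),\qquad\theta\in\Theta .
\end{equation}

Now take $\theta=\theta_0$, with $s$ as in the proof of Lemma~\ref{lem:gap}. The norm of $\mathcal O$ is bounded in $N$. Moreover, $\|\mathcal O^T\ul s\|\leq\sum_{k\geq1}\|H_oF_c^{k-1}\|\|s_k\|$, and this sum has finite mean. Hence $\tilde\Gamma\ul s\simeq\Gamma\ul s\simeq q$ by \eqref{eq:approx}, and so $\tilde\Gamma^{-1}q\simeq\ul s\simeq\Gamma^{-1}q$. As $\|q\|_N$ is bounded w.p.~1, it follows that $\tilde V_N(\theta_0)-V_N(\theta_0)\to0$ w.p.~1. This and \eqref{eq:onesided} yield \eqref{eq:near}, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Conclusions}
Under A1--A5, consistency of the ML plant estimates follows from two-sided bounds on the noise spectrum, a truncation estimate and the ergodic theorem. Convergence of the Kalman filter plays no role. For minimum-phase noise polynomials, the result extends to all initial covariances between zero and the stationary one. Asymptotic efficiency, which \cite{HMA} discusses in a remark under further conditions, has not been considered.

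\section{Appendix}
\subsection{Truncation of Filters}
\begin{lemma}\label{lem:truncation}
Let $\bPsi$ be a filter, and let $s$ be a stationary process with finite second moments. Then $\eta=\ul{\bPsi s}-\T(\bPsi)\ul s$ satisfies $\|\eta\|_N\to0$ w.p.~1 and in mean square.
\end{lemma}
\begin{IEEEproof}
Block $k$ of $\eta$ is the sum of $\Psi_{k-l}s_l$ over $l\leq0$ and $l>N$. Using \eqref{eq:laurent} and summing the geometric series in $k$, we get
$$
\|\eta\|\leq\sum_{k=1}^N\|\eta_k\|\leq\frac{\gamma}{1-\rho}(Y_0+Y_N),
$$
where $Y_k=\sum_{j\in\mathbb Z}\rho^{|j|}\|s_{k+j}\|$. The $Y_k$ are identically distributed, and $\E{Y_0^2}<\infty$ by Minkowski's inequality. Thus $\E{\|\eta\|^2}$ is bounded in $N$, which gives convergence in mean square. For every $\varepsilon>0$,
$$
\sum_{N\geq1}\Pr(Y_N^2>\varepsilon N)\leq\E{Y_0^2}/\varepsilon<\infty ,
$$
so $Y_N^2/N\to0$ w.p.~1 by the Borel--Cantelli lemma.
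\end{IEEEproof}

\subsection{Equicontinuity of Log-Likelihood Function}
\begin{lemma}\label{lem:continuity}
Under A2--A4, w.p.~1 there is a finite $\kappa$ such that \eqref{eq:lipschitz} holds for all $N$ and all $\theta,\theta'\in\Theta$.
\end{lemma}
\begin{IEEEproof}
By Birkhoff's theorem and \eqref{eq:data}, $\|\ul r\|_N$ and $\|\ul x\|_N$ are bounded in $N$ w.p.~1. By \eqref{eq:toeplitz} and compactness of $\Theta$, there is then a finite $R$ that bounds $\|\ul r\|_N$ and $\|q\|_N$ for all $N$ and $\theta$. Let primes mark quantities evaluated at $\theta'$, and write $\delta=\delta(\theta,\theta')$. From \eqref{eq:toeplitz} we have $\|q-q'\|_N\leq R\delta$ and $\|\Gamma-\Gamma'\|\leq\delta$. By \eqref{eq:bounds},
\begin{align*}
&q^T\Gamma^{-1}q-q'^T\Gamma'^{-1}q'\\
&\quad=(q-q')^T\Gamma^{-1}(q+q')+q'^T\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}q'\\
&\quad\leq N\left(2R^2/\alpha+R^2/\alpha^2\right)\delta .
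\end{align*}
Also $\Gamma\preceq\Gamma'+\delta I\preceq(1+\delta/\alpha)\Gamma'$, so that
$$
\ln\det\Gamma-\ln\det\Gamma'\leq Np\,\delta/\alpha .
$$
Insert these bounds in \eqref{eq:batch}, and then exchange $\theta$ and $\theta'$. This proves \eqref{eq:lipschitz} with $\kappa=(2R^2+p)/\alpha+R^2/\alpha^2$.
\end{IEEEproof}

\end{document}
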